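\documentclass[12pt, journal, onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Expt}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\PML}{P_{\mathrm{e,ML}}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{A short proof of the coding theorem for polar codes with a given mismatched successive cancellation decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a polar code be sent over a binary input channel $W$ with finite output alphabet and decoded by successive cancellation with the metric of another channel $V$. Alsan's coding theorem states that, if the mismatched mutual information is finite, every rate below the polar mismatched capacity $\CP(W,V)$ is achieved with error probability $o(2^{-N^\beta})$ at blocklength $N$, for any $\beta<1/2$. We give a short self-contained proof of this theorem and of the accompanying limit formula for $\CP(W,V)$. We also show by examples that one step of the original proof fails, and that the converse asserted with the theorem is false: some pairs of channels allow rates above $\CP(W,V)$.
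\end{abstract}

\section{Introduction}
A receiver seldom computes with the exact law of its channel. It may estimate the noise level from a few pilot symbols, or read likelihoods from a table built for other conditions. The data then pass through a channel $W$ while the decoder acts as if they had passed through a channel $V$, and one would like to know which rates remain achievable.

Alsan \cite{Alsan} studied this question for polar codes under successive cancellation decoding. That paper attaches to a pair of binary input discrete memoryless channels (B-DMCs) a number $\CP(W,V)$, the \emph{polar mismatched capacity}. Its main result is a coding theorem \cite[Thms.~4 and 5]{Alsan}: if the mismatched mutual information $I(W,V)$ is finite, every rate below $\CP(W,V)$ is achieved with block error probability $o(2^{-N^\beta})$, for any $\beta<1/2$. It also expresses $\CP(W,V)$ as the limit of a nondecreasing family of lower bounds \cite[Thm.~6]{Alsan}.

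Our objective is to prove these results by a short argument that uses only textbook probability. The argument rests on one observation. After several polarization steps, the log-likelihood ratio is at least a sum of many earlier log-likelihood ratios, less a small correction, so a single unreliable term does little harm.

Two other statements of \cite{Alsan} cannot be reproved, because they are false. The first is that the mismatched Bhattacharyya parameter vanishes on the good synthetic channels \cite[Cor.~1]{Alsan}. The original proof of the coding theorem depends on it, and Lemma~\ref{lem:Z} gives a counterexample. The second is the converse part of \cite[Thm.~3]{Alsan}, according to which a fraction $1-\CP(W,V)$ of the synthetic channels have error probability near $1/2$. Example~\ref{ex:converse} refutes it. We show that it becomes true if the decoder treats log-likelihood ratios close to zero as ties.

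\subsubsection*{Paper Outline}
This section ends with notation and an account of earlier work. Section~\ref{sec:polar} recalls polar coding and proves a dichotomy for processes that square or double. Section~\ref{sec:param} introduces the mismatched channel parameters. Section~\ref{sec:results} states Theorems~\ref{thm:pol}--\ref{thm:LB}, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:final} contains final remarks. The Appendix is not used in the proofs of the theorems.

\subsection{Preliminary Notations}
Throughout, $W$ and $V$ are B-DMCs with input alphabet $\mathbb{F}_2$ and a common finite output alphabet. Finiteness is the usual convention for a DMC, and is presupposed in \cite[Rem.~1]{Alsan}. We write $\bar x=x\oplus1$ for a bit $x$, and $|a|^+=\max\{a,0\}$. Logarithms are to the base $2$, and $N=2^n$. The symbols $\Prob$ and $\Expt$ refer to the random choice of a synthetic channel, while $\sP$ and $\sE$ refer to the input and the noise of a fixed channel. A nonnegative sequence $Q_n$ \emph{vanishes fast} if, for every $\beta\in(0,1/2)$, we have $Q_n\le 2^{-2^{n\beta}}$ for all large $n$.

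\subsection{Reliable communication with a given polar decoder}
Mismatched decoding with additive metrics is surveyed in \cite{Survey}. For polar decoders, the rate $I(W,V)$ was put forward in \cite{AlsanITW} for symmetric channels and in \cite{AlsanUniv} for general ones, and Alsan and Telatar \cite{AlsanTelatar} compared polar and classical mismatched decoding. From this line of work, and from \cite{Alsan} in particular, we take the parameter $D$ that defines $\CP$, the martingale formed by the mismatched mutual information, and the idea of using that martingale to exclude confident wrong decisions. We reprove what we need of these.

Fast polarization is due to Ar{\i}kan and Telatar \cite{AT}, and Tal \cite{Tal} simplified its proof. Our Proposition~\ref{prop:dich} is a variant that does not assume convergence of the process; compare also \cite[Prop.~16]{CTS}. Following the law of the decoder's messages is the method of density evolution \cite{MT}, which Hassani and Urbanke \cite{HU} applied to quantized decoders. Dumer \cite{Dumer} treats the matched case through the variables that we call $L$ and $\Delta$.

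The closest later work is the analysis of the min-sum decoder by Chisnevski, Tal and Shamai \cite{CTS}. We borrow their optimized Bhattacharyya parameter $Z^\star$. Its recursion and the range bound \eqref{eq:range} have min-sum counterparts in \cite[Lem.~7 and Eq.~(19)]{CTS}. The new step here is the link between $D$ and $Z^\star$ in Propositions~\ref{prop:block} and~\ref{prop:growth}. Its pattern, in which a block fails only if two of its parts fail, is familiar from multiscale arguments in fault-tolerant computation \cite{Gacs}.

\section{Preliminaries on Polar Coding}\label{sec:polar}

\subsection{Channel Polarization and Polar Codes}
Ar{\i}kan's transform \cite{Arikan} maps $W$ to the two channels
\begin{align}
W^-(y_1y_2|u_1)&=\tfrac12\sum_{u_2\in\mathbb{F}_2}W(y_1|u_1\oplus u_2)W(y_2|u_2),\label{eq:minus}\\
W^+(y_1y_2u_1|u_2)&=\tfrac12W(y_1|u_1\oplus u_2)W(y_2|u_2).\label{eq:plus}
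\end{align}
Applying it $n$ times yields the synthetic channels $W_N^{(1)},\dots,W_N^{(N)}$. If a uniform vector $U_1^N$ is passed through the polar encoder and then through $N$ copies of $W$, the channel from $U_i$ to $(Y_1^N,U_1^{i-1})$ is $W_N^{(i)}$. A polar code carries data in the positions of an information set $\cA\subseteq\{1,\dots,N\}$ and freezes the other positions to values known to the receiver.

\subsection{A note on the analysis technique}
Let $B_1,B_2,\dots$ be independent fair bits, and let $\mathscr{F}_n=\sigma(B_1,\dots,B_n)$. Put $(W_0,V_0)=(W,V)$. The pair $(W_{n+1},V_{n+1})$ is $(W_n^+,V_n^+)$ if $B_{n+1}=1$ (a \emph{plus step}), and $(W_n^-,V_n^-)$ if $B_{n+1}=0$ (a \emph{minus step}). Thus $(W_n,V_n)=(W_N^{(i)},V_N^{(i)})$ for a uniformly chosen index $i$. We denote the number of plus steps by $k_n=B_1+\dots+B_n$.

Besides the strong law of large numbers and the Borel--Cantelli lemma, we use two standard facts \cite{Williams}. A nonnegative martingale converges almost surely (a.s.) to a finite limit. By L\'evy's zero-one law, $\Prob[\mathcal{E}|\mathscr{F}_n]\to\mathbf{1}_{\mathcal{E}}$ a.s.\ for every event $\mathcal{E}$ determined by $B_1,B_2,\dots$

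\begin{proposition}\label{prop:dich}
Let $Q_n\in[0,1]$ be $\mathscr{F}_n$-measurable, with $Q_{n+1}\le Q_n^2$ at plus steps and $Q_{n+1}\le2Q_n$ at minus steps. Then a.s.\ either $Q_n\to1$ or $Q_n$ vanishes fast. By symmetry, the same holds with plus and minus exchanged.
\end{proposition}
\begin{IEEEproof}
The quantity $2^{-k_n}\log Q_n$ does not increase at a plus step, and increases by at most $2^{-k_n}$ at a minus step. Hence, for $n\ge m$,
\begin{equation}\label{eq:logQ}
\log Q_n\le2^{k_n-k_m}(\log Q_m+S_m),\qquad S_m:=\sum_{i\ge m}(1-B_{i+1})2^{k_m-k_i}.
\end{equation}
The variable $S_m$ is independent of $\mathscr{F}_m$ and has the law of $S_0$, with $\Expt[S_0]=\frac12\sum_{i\ge0}(3/4)^i=2$. If the first $j$ steps are plus steps, then $S_0=2^{-j}S_j$. Therefore $\Prob[S_0<\epsilon]>0$ for every $\epsilon>0$.

Let $\mathcal{E}$ be the event that $Q_n$ vanishes fast. Since $k_n/n\to1/2$ a.s., \eqref{eq:logQ} shows that $\Prob[\mathcal{E}|\mathscr{F}_m]\ge\Prob[S_0<\epsilon]$ whenever $\log Q_m\le-\epsilon$. Outside $\mathcal{E}$, the left side tends to $0$ a.s.\ by L\'evy's law. So, a.s.\ outside $\mathcal{E}$, for each rational $\epsilon>0$ we have $\log Q_m>-\epsilon$ for all large $m$.
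\end{IEEEproof}

\subsection{Mismatched Polar Successive Cancellation Decoder}
The decoder visits $i=1,\dots,N$ in order. At a frozen position it outputs the known value. At $i\in\cA$ it outputs the bit $u$ that maximizes $V_N^{(i)}(y_1^N\hat u_1^{i-1}|u)$, and breaks ties with a fair coin. Let $P_{\mathrm e}(W,V,\cA)$ be its block error probability over $W$ for the best choice of frozen values. Let $\PML(W,V)$ be the error probability when one uniform bit is sent over $W$ and decided in the same way with the metric $V$. Then
\begin{equation}\label{eq:union}
P_{\mathrm e}(W,V,\cA)\le\sum_{i\in\cA}\PML(W_N^{(i)},V_N^{(i)}).
\end{equation}
Indeed, draw the frozen values uniformly. The first wrong decision is made with a correct past, so the union bound gives \eqref{eq:union} on average, and hence for some choice of frozen values.

\section{Preliminaries on the Mismatched Channel Parameters}\label{sec:param}
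Let $X$ be a uniform bit and $Y$ the output of the true channel $W$ on input $X$. All the parameters we need depend only on the law of the odds that the decoder assigns against the transmitted bit. We use these odds in three forms:
\begin{equation}
L:=\frac{V(Y|\bar X)}{V(Y|X)},\qquad\Lambda:=-\log L,\qquad\Delta:=\frac{1-L}{1+L}=\tanh\Big(\frac{\ln2}{2}\Lambda\Big).
\end{equation}
In this notation, the two main parameters of \cite{Alsan} are
\begin{equation}
I(W,V)=\sE[\log(1+\Delta)]=1-\sE[\log(1+L)],\qquad D(W,V)=\sE\big[\sqrt{|\Delta|}\big].
\end{equation}
Except in Remark~\ref{rem:infinite}, we assume that $I(W,V)>-\infty$. This means that $V(y|x)>0$ whenever $W(y|x)>0$. Since the alphabet is finite, there is then a constant $K\ge0$ with $\Lambda\ge-K$. The value $\Lambda=+\infty$ is allowed. We also put
\begin{equation}
H(W,V):=1-I(W,V)\ge0,\qquad Z^\star(W,V):=\inf_{0<s\le1}\sE[L^s].
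\end{equation}
Letting $s\to0$ shows that $Z^\star\le1$. Markov's inequality gives
\begin{equation}\label{eq:markov}
\PML(W,V)\le\sP[L\ge1]\le Z^\star(W,V),\qquad\sP[\Lambda<-t]\le H(W,V)/t\quad(t>0).
\end{equation}
A subscript $n$, as in $\Lambda_n$ or $D_n$, indicates the variable or parameter of the pair $(W_n,V_n)$.

\subsection{On the likelihood ratio}
When $U_1,U_2$ are independent and uniform, so are the channel inputs $X_1=U_1\oplus U_2$ and $X_2=U_2$. A wrong value of $U_1$ corresponds to flipping exactly one of $X_1,X_2$, and the correct value to flipping neither or both. Given $U_1$, a wrong value of $U_2$ corresponds to flipping both. So \eqref{eq:minus} and \eqref{eq:plus}, written for $V$, show that the variables of the pairs $(W^\pm,V^\pm)$ are
\begin{equation}\label{eq:L}
L^-=\frac{L'+L''}{1+L'L''},\qquad L^+=L'L'',
\end{equation}
where primes denote independent copies of the variables of $(W,V)$. By substitution, and by the subadditivity of $|\tanh|$,
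\begin{equation}\label{eq:Delta}
\Delta^-=\Delta'\Delta'',\qquad|\Delta^+|\le|\Delta'|+|\Delta''|.
\end{equation}
Since $L^-\le L'+L''\le2\max\{L',L''\}$, we also have
\begin{equation}\label{eq:Lambda}
\Lambda^-\ge\min\{\Lambda',\Lambda''\}-1,\qquad\Lambda^+=\Lambda'+\Lambda''.
\end{equation}
Finally, $\Delta'\Delta''\ge\min\{\Delta',\Delta'',0\}$ gives $\Lambda^-\ge\min\{\Lambda',\Lambda'',0\}$. By induction,
\begin{equation}\label{eq:range}
\Lambda_n\ge-K2^{k_n}.
\end{equation}

\subsection{On the parameter processes}
\begin{proposition}\label{prop:proc}
The process $H_n$ is a nonnegative martingale. Each of the processes $D_n$ and $Z_n^\star$ a.s.\ either tends to $1$ or vanishes fast.
\end{proposition}
\begin{IEEEproof}
By \eqref{eq:L}, $(1+L^-)(1+L^+)=(1+L')(1+L'')$. Taking logarithms and expectations proves the first claim. For the second, recall that $(a+b)^s\le a^s+b^s$ for $a,b\ge0$ and $0<s\le1$. By \eqref{eq:Delta}, $D_n$ is squared at a minus step and at most doubled at a plus step. By \eqref{eq:L}, each $\sE[L_n^s]$ is squared at a plus step and at most doubled at a minus step, and hence so is $Z_n^\star$. Proposition~\ref{prop:dich} applies to both.
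\end{IEEEproof}

In particular, $D_\infty:=\lim_nD_n$ exists a.s.\ and lies in $\{0,1\}$. The polar mismatched capacity is defined in \cite{Alsan} as
\begin{equation}
\CP(W,V):=\Prob[D_\infty=1].
\end{equation}

\section{Overview of the Main Results}\label{sec:results}

\subsection{Channel Polarization in the mismatched setting}
The event $D_\infty=1$ says that the decoder becomes confident. The first theorem says that it is then almost never wrong. To describe the complementary event as well, let
\begin{equation}
P_{\mathrm e,\tau}(W,V):=\sP[\Lambda<-\tau]+\tfrac12\sP[|\Lambda|\le\tau]
\end{equation}
be the error probability when log-likelihood ratios in $[-\tau,\tau]$ are treated as ties. Note that $P_{\mathrm e,0}=\PML$.

\begin{theorem}\label{thm:pol}
Let $W$ and $V$ be B-DMCs with a common finite output alphabet and $I(W,V)>-\infty$.
\begin{itemize}
\item[(a)] Almost surely on $\{D_\infty=1\}$, both $Z_n^\star$ and $\PML(W_n,V_n)$ vanish fast.
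\item[(b)] For every $\tau>0$, $P_{\mathrm e,\tau}(W_n,V_n)$ converges a.s. The limit is $0$ on $\{D_\infty=1\}$ and $1/2$ on $\{D_\infty=0\}$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}[Proof Outline]
By Proposition~\ref{prop:proc}, part (a) only requires us to rule out $Z_n^\star\to1$. On $\{D_\infty=1\}$, the martingale $H_n$ forces $\Lambda_n\to+\infty$ in probability. An induction over blocks of growing length improves this to $\Lambda_n\ge c2^{k_n}$ with high probability along a subsequence, for some $c>0$. This is the scale of the worst case \eqref{eq:range}, so the exponent $s=2^{-k_n}$ keeps $Z_n^\star$ away from $1$ along that subsequence.
\end{IEEEproof}

\subsection{Coding Theorem with mismatched polar decoding}
As in \cite{Alsan}, information positions are taken from the set
\begin{equation}
\cA_{N,\gamma}(W,V):=\big\{i\colon\PML(W_N^{(i)},V_N^{(i)})\le\gamma\big\}.
\end{equation}
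The next result is the coding theorem \cite[Thms.~4 and 5]{Alsan}. The threshold, chosen there as $\gamma=o(2^{-N^\beta})$, is made explicit.

\begin{theorem}\label{thm:coding}
Let $W$ and $V$ be as in Theorem~\ref{thm:pol}. Let $R<\CP(W,V)$, $0<\beta<\beta'<1/2$, and $\gamma=2^{-N^{\beta'}}$. Then $|\cA_{N,\gamma}(W,V)|\ge NR$ for all large $N$. Moreover, every $\cA\subseteq\cA_{N,\gamma}(W,V)$, in particular every subset of size $\lfloor NR\rfloor$, satisfies
\begin{equation}\label{eq:coding}
P_{\mathrm e}(W,V,\cA)\le\sum_{i\in\cA}\PML(W_N^{(i)},V_N^{(i)})\le N\gamma=o(2^{-N^\beta}).
\end{equation}
\end{theorem}

We also obtain the family of lower bounds of \cite[Thm.~6]{Alsan}, together with its tightness.

\begin{theorem}\label{thm:LB}
Let $W$ and $V$ be as in Theorem~\ref{thm:pol}. The averages
\begin{equation}\label{eq:LB}
\frac1N\sum_{i=1}^N\big|I(W_N^{(i)},V_N^{(i)})\big|^+
\end{equation}
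are nondecreasing in $n$ and converge to $\CP(W,V)$. In particular, $\CP(W,V)\ge I(W,V)$.
\end{theorem}

In \cite[Thm.~3]{Alsan}, the fractions of indices with $\PML$ near $0$ and near $1/2$ are asserted to tend to $\CP(W,V)$ and $1-\CP(W,V)$. Theorem~\ref{thm:pol}(a) shows that the first fraction is asymptotically at least $\CP(W,V)$, and Theorem~\ref{thm:pol}(b) gives both limits for $P_{\mathrm e,\tau}$ with any $\tau>0$. For $\PML$ itself, both limits can fail.

\begin{example}\label{ex:converse}
Let $W$ be the binary erasure channel with erasure probability $1/2$. Let $V$ also erase with probability $1/2$, and let $V(x|x)=5/16$ and $V(\bar x|x)=3/16$. Then $L$ equals $3/5$ or $1$, each with probability $1/2$. By \eqref{eq:L}, $L_n\le1$ always. Hence the martingale $I_n$ is nonnegative, and Theorem~\ref{thm:LB} gives
\[
\CP(W,V)=I(W,V)=\tfrac12\log\tfrac54<0.17.
\]
On the other hand, $\PML(W_n,V_n)=e_n/2$, where $e_n:=\sP[L_n=1]$. We have $e_0=1/2$, and $e_{n+1}$ equals $e_n^2$ at a plus step and $2e_n-e_n^2$ at a minus step. So $e_n$ is a bounded martingale, and by Proposition~\ref{prop:dich} it vanishes fast with probability $1/2$. Asymptotically, half of the synthetic channels are good, and by \eqref{eq:union} every rate below $1/2$ is achieved. On many of these channels the decoder decides correctly without becoming confident, which the parameter $D$ does not detect.
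\end{example}

\section{Proofs of the Theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:pol}}
We begin with the effect of a block of consecutive steps.

\begin{proposition}\label{prop:block}
Fix the bits $B_1,B_2,\dots$ and integers $n,r\ge0$, and put $d=2^{k_{n+r}-k_n}$. For every $t>0$,
\begin{equation}\label{eq:block}
\sP\big[\Lambda_{n+r}<(d-2)t-rd\big]\le4^r\,\sP[\Lambda_n<t]^2+2^rH_n/t.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Iterating \eqref{eq:L} computes $\Lambda_{n+r}$ from $2^r$ independent copies of $\Lambda_n$, placed at the leaves of a binary tree. For every outcome, some $d$ of the leaves have a sum of at most $\Lambda_{n+r}+rd$. This follows from \eqref{eq:Lambda} by induction on $r$: at a plus step, unite the sets of leaves chosen in the two subtrees, and at a minus step, keep the set of the subtree with the smaller value.

If at most one leaf is below $t$ and none is below $-t$, then any $d$ leaves have a sum of at least $(d-2)t$. So the event in \eqref{eq:block} requires two leaves below $t$ or one leaf below $-t$. The union bound and \eqref{eq:markov} complete the proof.
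\end{IEEEproof}

\begin{proposition}\label{prop:growth}
Almost surely on $\{D_\infty=1\}$,
\begin{equation}\label{eq:diverge}
\sP[\Lambda_n<t]\to0\quad\text{for every }t>0,
\end{equation}
and there is a $c>0$, depending on $B_1,B_2,\dots$, such that $\liminf_n\sP[\Lambda_n<c2^{k_n}]=0$.
\end{proposition}
\begin{IEEEproof}
By martingale convergence, $h:=\sup_nH_n$ is a.s.\ finite. For $u\ge t$, \eqref{eq:markov} gives
\[
\sP[\Lambda_n<t]\le\sP[|\Lambda_n|\le u]+h/u.
\]
If $D_n\to1$, then $|\Delta_n|\to1$ in probability, so the first term on the right tends to $0$. Letting $n\to\infty$ and then $u\to\infty$ proves \eqref{eq:diverge}.

\emph{Choice of blocks.} For an integer $\ell\ge6$, let $m_\ell$ be the first $n$ with $\sP[\Lambda_n<32^\ell]\le8^{-\ell}$. This is a stopping time, and by \eqref{eq:diverge} it is a.s.\ finite on $\{D_\infty=1\}$. Divide the subsequent steps into blocks of lengths $\ell,\ell+1,\dots$, by putting
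\[
n_\ell=m_\ell,\qquad n_{j+1}=n_j+j,\qquad d_j=2^{k_{n_{j+1}}-k_{n_j}}\qquad(j\ge\ell).
\]
Given $m_\ell<\infty$, the bits after time $m_\ell$ are independent and fair, so $1/d_j$ has mean $(3/4)^j$. By Markov's inequality, the probability that $m_\ell<\infty$ and $d_j<j^2$ for some $j\ge\ell$ is at most $\sum_{j\ge\ell}j^2(3/4)^j$. These bounds are summable in $\ell$. By the Borel--Cantelli lemma, a.s.\ on $\{D_\infty=1\}$ we can therefore fix $\ell$ so large that
\[
2^\ell\ge8(1+h)\qquad\text{and}\qquad d_j\ge j^2\ \text{ for all }j\ge\ell.
\]

\emph{Induction.} Put $t_\ell=32^\ell$ and $t_{j+1}=(1-3/j^2)d_jt_j$. Since $t_{j+1}\ge(j^2-3)t_j\ge32t_j$, we have $t_j\ge32^j\ge j^3$. It follows that
\[
(d_j-2)t_j-jd_j=\Big(1-\frac2{d_j}-\frac j{t_j}\Big)d_jt_j\ge t_{j+1}.
\]
We claim that $\sP[\Lambda_{n_j}<t_j]\le8^{-j}$ for all $j\ge\ell$. This holds for $j=\ell$ by the definition of $m_\ell$. If it holds for $j$, then Proposition~\ref{prop:block} gives
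\[
\sP[\Lambda_{n_{j+1}}<t_{j+1}]\le4^j64^{-j}+2^jh\,32^{-j}=(1+h)16^{-j}\le8^{-j-1},
\]
which proves the claim. Finally, $t_j2^{-k_{n_j}}=t_\ell2^{-k_{n_\ell}}\prod_{i=\ell}^{j-1}(1-3/i^2)$ decreases to a limit $c>0$. Hence $\sP[\Lambda_{n_j}<c2^{k_{n_j}}]\le8^{-j}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:pol}]
On $\{D_\infty=1\}$, take $c$ from Proposition~\ref{prop:growth}, and choose $s=2^{-k_n}$ in the definition of $Z_n^\star$. By \eqref{eq:range},
\[
Z_n^\star\le\sE\big[2^{-\Lambda_n/2^{k_n}}\big]\le2^{-c}+2^K\,\sP[\Lambda_n<c2^{k_n}].
\]
Thus $\liminf_nZ_n^\star<1$. By Proposition~\ref{prop:proc}, $Z_n^\star$ vanishes fast, and by \eqref{eq:markov} so does $\PML(W_n,V_n)$. This proves (a).

On $\{D_\infty=1\}$, part (b) follows from \eqref{eq:diverge}. On $\{D_\infty=0\}$, we have $\Delta_n\to0$ in probability, so $|P_{\mathrm e,\tau}(W_n,V_n)-\frac12|\le\frac12\sP[|\Lambda_n|>\tau]\to0$.
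\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:coding}}
\begin{IEEEproof}
We have $|\cA_{N,\gamma}(W,V)|/N=\Prob[\PML(W_n,V_n)\le2^{-2^{n\beta'}}]$. By Theorem~\ref{thm:pol}(a) and Fatou's lemma, the lower limit of this probability is at least $\CP(W,V)>R$. The bound \eqref{eq:coding} follows from \eqref{eq:union} and the definition of $\cA_{N,\gamma}(W,V)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:LB}}
\begin{IEEEproof}
Since $I_n=1-H_n$ is a martingale, $|I_n|^+$ is a submartingale with values in $[0,1]$. Its mean, which is \eqref{eq:LB}, is therefore nondecreasing. By bounded convergence, it remains to show that $|I_n|^+\to D_\infty$ a.s.

On $\{D_\infty=0\}$, this follows from $I_n\le2\,\sE[|\Delta_n|]\le2D_n$. For the other case, let $0<s\le1$. If $L_n\le1$, then $\log(1+L_n)\le2L_n^s$. If $L_n>1$, then $\log(1+L_n)\le(K2^n+1)L_n^s$ by \eqref{eq:range}. Hence $H_n\le(K2^n+2)Z_n^\star$. By Theorem~\ref{thm:pol}(a), this tends to $0$ a.s.\ on $\{D_\infty=1\}$, so $I_n\to1$ there.
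\end{IEEEproof}

\begin{remark}\label{rem:infinite}
Theorems 4 and 6 of \cite{Alsan} are printed without the hypothesis $I(W,V)>-\infty$. Our proofs cover that case whenever $\CP(W,V)$ is defined. Suppose that $V(Y|X)=0$ with positive probability. If $V(Y|\bar X)=0$ also has positive probability, then both $V^+$-likelihoods vanish at some possible output of $W^+$, and $D(W^+,V^+)$ is undefined. Otherwise $V(Y|\bar X)>0$ a.s. Plus steps preserve this property, and by \eqref{eq:minus} it implies $I(W^-,V^-)>-\infty$. So the process reaches, at its first minus step, a pair to which the almost sure statements above apply. Before that step $|I_n|^+=0$, so $|I_n|^+$ is still a submartingale. Conditioning on the time of that step yields Theorems~\ref{thm:pol}--\ref{thm:LB} for $(W,V)$.
\end{remark}

\section{Final remarks}\label{sec:final}

\subsection{Comparison with the original proof}
The argument in \cite[Sec.~V]{Alsan} reaches the coding theorem and the lower bounds through ten propositions, two corollaries and five appendix lemmas. One of the propositions is justified by a rereading of the proof in \cite{AT}. Here Proposition~\ref{prop:dich} supplies both the polarization of $D_n$ and the rate of polarization, so no supermartingale inequality for $D_n$ is needed. The variable $L$ reduces the one-step computations to \eqref{eq:L}. The remaining work is the union bound \eqref{eq:block} and one induction.

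That induction replaces \cite[Cor.~1]{Alsan}, which passes from $L_n\to0$ in probability to $\sE[\sqrt{L_n}]\to0$. Rare large values of $L_n$ can defeat this passage, as the Appendix shows. This is why we let the exponent $s$ depend on the synthetic channel.

\subsection{On the converse}
Suppose that $I(W,V)>-\infty$, that the frozen values are drawn uniformly, and that the decoder treats log-likelihood ratios in $[-\tau,\tau]$ as ties, for a fixed $\tau>0$. Then $\CP(W,V)$ is the exact threshold. Lower rates are achieved because $P_{\mathrm e,\tau}\le2^\tau Z^\star$. At higher rates, Theorem~\ref{thm:pol}(b) shows that every information set contains an index with $P_{\mathrm e,\tau}\ge1/2-o(1)$, and the block error probability is at least as large.

For $\tau=0$, Example~\ref{ex:converse} shows that $\CP(W,V)$ is in general only a lower bound on the best rate. We do not determine that rate, nor do we decide whether $\PML(W_n,V_n)$ always polarizes to $\{0,1/2\}$.

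\section*{Appendix}
This appendix gives the counterexample to \cite[Cor.~1]{Alsan}. In our notation, the mismatched Bhattacharyya parameter of that paper is $\sE[\sqrt L]$.

\begin{lemma}\label{lem:Z}
Let $W$ and $V$ be binary symmetric channels with crossover probabilities $2^{-20}$ and $1/(1+2^{100})$. With probability at least $1/3$, we have both $D_\infty=1$ and $\sE[\sqrt{L_n}]\to\infty$.
\end{lemma}
\begin{IEEEproof}
Here $\Lambda=-100$ with probability $2^{-20}$, and $\Lambda=100$ otherwise. We work on the event $\{S_0\le3\}$, which has probability at least $1/3$ because $\Expt[S_0]=2$. The derivation of \eqref{eq:logQ} did not use $Q_n\le1$, so it applies to $Q_n=\sE[L_n^{1/10}]$. Since $Q_0\le2^{-9}$, it gives $Q_n\le2^{-6\cdot2^{k_n}}$. By Markov's inequality,
\begin{equation}\label{eq:half}
\sP[\Lambda_n<50\cdot2^{k_n}]\le2^{5\cdot2^{k_n}}Q_n\le\tfrac12.
\end{equation}
In particular, $D_n$ does not tend to $0$, so $D_\infty=1$ a.s.\ on this event.

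Put $t_0=50$, and let $t_{n+1}$ be $2t_n$ at a plus step and $t_n-1$ at a minus step. Since $S_0\le3$, we have $47\le t_n2^{-k_n}\le50$. Let $\pi_n=\sP[\Lambda_n\le-t_n]$, so that $\pi_0=2^{-20}$. At a plus step, $\pi_{n+1}\ge\pi_n^2$. At a minus step, changing the sign of one input changes the sign of $\Lambda^-$, by \eqref{eq:Delta}. So \eqref{eq:Lambda} gives $\Lambda^-\le-t_n+1$ when one input is at most $-t_n$ and the other is at least $t_n$. By \eqref{eq:half}, it follows that $\pi_{n+1}\ge2\pi_n\cdot\frac12=\pi_n$. Therefore $\pi_n\ge2^{-20\cdot2^{k_n}}$, and
\[
\sE\big[\sqrt{L_n}\big]\ge\pi_n2^{t_n/2}\ge2^{3.5\cdot2^{k_n}}\to\infty.
\]
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Alsan} M.~Alsan, ``Channel capacity of polar coding with a given polar mismatched successive cancellation decoder,'' arXiv:1610.07297, 2016.

\bibitem{Survey} J.~Scarlett, A.~Guill\'en i F\`abregas, A.~Somekh-Baruch, and A.~Martinez, ``Information-theoretic foundations of mismatched decoding,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~17, no.~2--3, 2020.

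\bibitem{AlsanITW} M.~Alsan, ``A lower bound on achievable rates by polar codes with mismatch polar decoding,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2013.

\bibitem{AlsanUniv} M.~Alsan, ``Universal polar decoding with channel knowledge at the encoder,'' arXiv:1311.7590, 2013.

\bibitem{AlsanTelatar} M.~Alsan and E.~Telatar, ``Polarization as a novel architecture to boost the classical mismatched capacity of B-DMCs,'' arXiv:1401.6097, 2014.

\bibitem{AT} E.~Ar{\i}kan and E.~Telatar, ``On the rate of channel polarization,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009, pp.~1493--1495.

\bibitem{Tal} I.~Tal, ``A simple proof of fast polarization,'' arXiv:1704.07179, 2017.

\bibitem{CTS} N.~Chisnevski, I.~Tal, and S.~Shamai (Shitz), ``An analytical study of the min-sum approximation for polar codes,'' arXiv:2501.13092, 2025.

\bibitem{MT} R.~Mori and T.~Tanaka, ``Performance and construction of polar codes on symmetric binary-input memoryless channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009, pp.~1496--1500.

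\bibitem{HU} S.~H.~Hassani and R.~Urbanke, ``Polar codes: Robustness of the successive cancellation decoder with respect to quantization,'' arXiv:1209.4612, 2012.

\bibitem{Dumer} I.~Dumer, ``An elementary description of polarization process,'' arXiv:1706.06764, 2017.

\bibitem{Gacs} P.~G\'acs, ``Reliable computation with cellular automata,'' \emph{J. Comput. Syst. Sci.}, vol.~32, no.~1, pp.~15--78, 1986.

\bibitem{Arikan} E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, pp.~3051--3073, 2009.

\bibitem{Williams} D.~Williams, \emph{Probability with Martingales}. Cambridge University Press, 1991.
\end{thebibliography}

\end{document}
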